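# A SHORT PROOF OF THE EFFICIENCY OF IMPORTANCE SAMPLING FOR SPARSE BINARY CONTINGENCY TABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider binary tables with row sums $r_i$, column sums $c_j$ and total $d$, where the $r_i$'s are bounded and $\sum_j c_j^2=O(d)$. Blanchet [*Ann. Appl. Probab.* **19** (2009) 949–982] proved that an importance sampling estimator of the number of such tables, due to Chen, Diaconis, Holmes and Liu, is strongly efficient if $\max_j c_j=o(d^{1/2})$, and exponentially efficient if $\max_j c_j=o(d^{1/4-\delta_0})$ for some $\delta_0>0$. We obtain both conclusions from one elementary fact: the estimator never exceeds a constant multiple of its mean. The proof uses no Lyapunov function, no asymptotic enumeration formula and neither of the two conditions on $\max_j c_j$. For bounded $r_i$'s and $\sum_j c_j^2=O(d)$, relative error $\varepsilon$ is thus attained with probability $1-\delta$ in $O(d^2\varepsilon^{-2}\log(\delta^{-1}))$ operations.

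## 1. Introduction

Let $\mathbf r=(r_1,\dots,r_m)$ and $\mathbf c=(c_1,\dots,c_n)$ be vectors of positive integers with common sum $d$. Write $\mu=\mu(\mathbf r,\mathbf c)$ for the number of 0–1 matrices, or *tables*, with these row and column sums. Chen et al. (2005) estimate $\mu$ by sequential importance sampling (SIS): a table is built at random, column by column, and the output $L$ is the reciprocal of its probability. The method does very well in experiments, but Bezáková et al. (2012) found margins on which a version of it needs exponentially many samples. It is therefore natural to ask for which margins it can be proved to work.

Blanchet (2009, Theorem 2) gave an answer for margins satisfying

$$
\max_i r_i\le R,\qquad \sum_j c_j^2\le Kd, \tag{1}
$$

with $R,K\ge1$ fixed as $d\to\infty$. His theorem has two parts. If $\max_j c_j=o(d^{1/2})$, then $L$ is strongly efficient, and $O(d^3\varepsilon^{-2}\delta^{-1})$ operations give relative error $\varepsilon$ with probability $1-\delta$. If $\max_j c_j=o(d^{1/4-\delta_0})$ for some $\delta_0>0$, then $L$ is exponentially efficient, and $\delta^{-1}$ may be replaced by $\log(\delta^{-1})$. The proof extends the asymptotic formula of McKay (1984) for $\mu$ and expands the likelihood ratio of a single column around that formula. For the first part it also constructs a Lyapunov function and applies a supermartingale argument.

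We show that (1) alone implies $L\le C\mu$ on every run, with $C$ depending only on $R$ and $K$. Both parts of the theorem follow at once. We keep Blanchet's plan of bounding the likelihood ratio one column at a time so that the main terms telescope. Three observations shorten the rest.

First, the normalizing constant of a column is an expectation over a *uniformly* chosen subset. Two mean values and one Bonferroni inequality bound it with an error $O(c_k^4/d_k^2)$, where $d_k=c_k+\dots+c_n$. This is an estimate of the same kind as Lemma 4 of Blanchet (2009). That lemma also uses Bonferroni's inequalities, but applies them to exponentially tilted independent samples, which requires several pages of expansions.

Second, these errors have a bounded sum under (1). The algorithm treats the columns in decreasing order, so all columns larger than $2K$ are finished by the time half of the ones have been placed. This observation removes the Lyapunov argument and the $d^{1/4-\delta_0}$ condition.

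Third, $\mu$ is needed only from below and only up to a constant factor. One switching supplies such a bound, in place of the asymptotic formula.

We know of no other proof of Blanchet's theorem; see Greenhill (2021) for a survey of the area. Bayati, Kim and Saberi (2010) analyze a different sequential sampler, which adds one edge at a time, using concentration inequalities. Blanchet and Stauffer (2013) show that rejection sampling from the configuration model approximates $\mu$ in time linear in $d$ for a wider class of margins than (1). Their result also concerns a different algorithm, and it does not bound the SIS weights. Apart from the inequalities of Chebyshev and Hoeffding, everything we use is proved below.

Section 2 describes the algorithm and its cost, and Section 3 proves the lower bound on $\mu$. Section 4 recalls the two notions of efficiency. The main result, Theorem 1, is stated and proved in Section 5.

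## 2. Counting by importance sampling

*Notational convention.* Vectors are written in boldface, with $\mathbf r!=\prod_i r_i!$ and $\mathbf c!=\prod_j c_j!$. The constants implied by $O(\cdot)$ depend only on $R$ and $K$. Arithmetic operations, comparisons, evaluations of $\exp$ and draws of a uniform random number each count as one operation.

The columns are always ordered so that $c_1\ge\dots\ge c_n$. Put $d_k=\sum_{j\ge k}c_j$ and

$$
\theta_k=\frac1{d_{k+1}^2}\sum_{j>k}c_j(c_j-1)\quad(0\le k<n),\qquad \theta_n=0.
$$

Then $0\le\theta_k\le1$, and

$$
d_k^2\,\theta_{k-1}=c_k(c_k-1)+(d_k-c_k)^2\,\theta_k\qquad(1\le k\le n). \tag{2}
$$

Suppose that the row sums still to be filled before column $k$ are $\mathbf s=(s_1,\dots,s_m)$. The row weights and their normalizing constant are then

$$
x_i=s_i\,e^{\theta_k(s_i-1)},\qquad w_k(\mathbf s)=\sum_{|A|=c_k}\ \prod_{i\in A}x_i,
$$

where $A$ ranges over subsets of $\{1,\dots,m\}$.

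**ALGORITHM 1.**

STEP 1. Sort the columns, and set $\mathbf s\leftarrow\mathbf r$ and $L\leftarrow1$.

STEP 2. For $k=1,\dots,n$, do the following. If $\mathbf s$ has fewer than $c_k$ positive entries, output $L=0$ and stop. Otherwise draw a set $A_k$ of $c_k$ rows from the distribution

$$
P(A_k=A)=\frac1{w_k(\mathbf s)}\prod_{i\in A}x_i. \tag{3}
$$

Divide $L$ by the probability of the set drawn, and decrease $s_i$ by one for each $i\in A_k$.

STEP 3. Output $L$.

A run that reaches Step 3 ends with $\mathbf s=\mathbf 0$. It defines a table whose $k$th column has its ones in the rows $A_k$. Every table $T$ arises with some probability $q(T)>0$, and the output is then $1/q(T)$. Hence $EL=\mu$.

This is Algorithm 1 of Blanchet (2009). The weights there are $s_ie^{2\gamma s_i}$ with $2\gamma=\theta_k$, and they differ from ours by a common factor that cancels in (3). His theorem is phrased for the probability $\mu/\eta$ and the estimator $L/\eta$, where $\eta=\prod_j\binom m{c_j}$. This rescaling costs $O(d)$ operations and does not affect relative errors.

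The following implementation is standard; see Chen and Liu (1997) and Harrison (2009).

**LEMMA 1.** *Algorithm 1 can be run in $O(d^2)$ operations.*

PROOF. For column $k$, let $\sigma(i,t)$ be the sum of $\prod_{l\in A}x_l$ over the $t$-subsets $A$ of $\{1,\dots,i\}$. The recursion

$$
\sigma(i,t)=\sigma(i-1,t)+x_i\,\sigma(i-1,t-1)
$$

gives all values with $i\le m$ and $t\le c_k$ in $O(mc_k)$ operations, including $w_k(\mathbf s)=\sigma(m,c_k)$. Now scan $i=m,\dots,1$. When $t\ge1$ rows remain to be chosen, take row $i$ with probability $x_i\sigma(i-1,t-1)/\sigma(i,t)$. The probabilities of these decisions multiply to (3). All columns together cost $O(md)$. Sorting and computing the $\theta_k$'s cost $O(n^2)$, and $m,n\le d$. □

## 3. Approximating the number of tables from below

Define

$$
\varphi=\frac{d!}{\mathbf r!\,\mathbf c!}.
$$

The ratio $\mu/\varphi$ is the probability that the configuration model produces a binary table. It is known to stay away from zero as $d\to\infty$ under conditions weaker than (1) [Blanchet and Stauffer (2013)]. Under (1) there is a short direct proof. It uses a switching, in the tradition of McKay (1984), and imposes the constraints one at a time, as in the local lemma arguments of Erdős and Spencer (1991) and Lu and Székely (2009).

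**LEMMA 2.** *If (1) holds and $d\ge16R^2K$, then $\mu\ge e^{-RK}\varphi$.*

PROOF. Give row $i$ a set of $r_i$ labeled *tokens*, and call two distinct tokens of the same row *siblings*. Divide $d$ positions into blocks of sizes $c_1,\dots,c_n$. An *arrangement* puts one token in each position. An arrangement in which no two siblings share a block defines a table, and each table comes from exactly $\mathbf r!\,\mathbf c!$ arrangements.

List the $p=\sum_j\binom{c_j}2\le Kd/2$ pairs of positions that lie in a common block. Let $W_l$ be the set of arrangements in which none of the first $l$ pairs holds two siblings. Thus $|W_0|=d!$ and $|W_p|=\mathbf r!\,\mathbf c!\,\mu$.

Let $\{a,b\}$ be the $l$th pair. Take an arrangement in $W_{l-1}\setminus W_l$, so that $a$ and $b$ hold siblings. Call a position $z$ *free* if

- the block of $b$ has no token from the row of the token at $z$, and
- the block of $z$ has no token from the row of the token at $b$.

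Each condition excludes at most $Rc_1$ positions. Since $c_1\le\sqrt{Kd}\le d/(4R)$, at least $d/2$ positions are free.

Exchange the tokens at $b$ and at a free position $z$. Neither moved token now shares a block with a sibling, so the new arrangement lies in $W_l$. In it, $z$ holds a sibling of the token at $a$. A given member of $W_l$ therefore results from at most $R$ such exchanges. It follows that

$$
\tfrac d2\,|W_{l-1}\setminus W_l|\le R\,|W_l|,\qquad\text{so}\qquad |W_{l-1}|\le(1+2R/d)\,|W_l|.
$$

Iterating gives $|W_0|\le e^{2Rp/d}|W_p|\le e^{RK}|W_p|$. □

## 4. Notions of efficiency

Consider a family of margins with $\mu>0$. In the terminology of Blanchet (2009), $L$ is *strongly efficient* if $\operatorname{Var}(L)/\mu^2$ is bounded over the family. It is *exponentially efficient* if $E\exp(tL/\mu)$ is bounded over the family for some $t>0$.

As he observes, a deterministic bound is enough for both properties. If $0\le L\le C\mu$, then

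$$
\operatorname{Var}(L)\le EL^2\le C\mu^2,\qquad E\exp(tL/\mu)\le e^{Ct}\quad(t>0). \tag{4}
$$

Let $\bar L_\nu$ be the average of $\nu$ independent runs. The inequality of Hoeffding (1963) states that the average of $\nu$ independent variables with values in $[0,C]$ differs from its mean by $\varepsilon$ or more with probability at most $2\exp(-2\nu\varepsilon^2/C^2)$. Applying this and Chebyshev's inequality to the copies of $L/\mu$, we get

$$
P\big(|\bar L_\nu-\mu|\ge\varepsilon\mu\big)\le\min\Big\{\frac{C}{\nu\varepsilon^2},\ 2\exp\Big(-\frac{2\nu\varepsilon^2}{C^2}\Big)\Big\}. \tag{5}
$$

## 5. Complexity analysis

Our main result is the following.

**THEOREM 1.** *For all $R,K\ge1$ there is a constant $C=C(R,K)$ such that, whenever the margins satisfy (1), every run of Algorithm 1 has*

$$
0\le L\le C\mu.
$$

*Consequently, the following hold over all margins that satisfy (1) and have $\mu>0$, for $\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$.*

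(i) *$L$ is strongly efficient. Averaging $O(\varepsilon^{-2}\delta^{-1})$ runs, at a cost of $O(d^2\varepsilon^{-2}\delta^{-1})$ operations, gives relative error at most $\varepsilon$ with probability at least $1-\delta$.*

(ii) *$L$ is exponentially efficient. The same guarantee is achieved with $O(\varepsilon^{-2}\log(\delta^{-1}))$ runs, at a cost of $O(d^2\varepsilon^{-2}\log(\delta^{-1}))$ operations.*

By Lemma 2, the condition $\mu>0$ is automatic for large $d$. Theorem 1 therefore contains both parts of Theorem 2 of Blanchet (2009).

We need two consequences of the ordering of the columns. Their proof closes the section.

**LEMMA 3.** *Under (1),*

(i) *$\theta_k\le2K/d_k$ for $1\le k\le n$;*

(ii) *$\sum_{k=1}^n c_k^4/d_k^2\le36K^4$.*

The next lemma controls a single column. Write

$$
h(\mathbf s)=\sum_i\binom{s_i}2.
$$

**LEMMA 4.** *There is a constant $\lambda=\lambda(R,K)>0$ such that, under (1), for every $1\le k\le n$ and every $\mathbf s\in\{0,\dots,R\}^m$ with sum $d_k$,*

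$$
w_k(\mathbf s)\le\binom{d_k}{c_k}\exp\Big((\theta_k-\theta_{k-1})\,h(\mathbf s)+\lambda\frac{c_k^4}{d_k^2}\Big).
$$

PROOF. Abbreviate $c=c_k$, $D=d_k$, $\theta=\theta_k$ and $h=h(\mathbf s)$. Give row $i$ a set of $s_i$ tokens. There are then $D$ tokens and $h\le RD/2$ pairs of siblings.

Let $U$ be a uniformly random set of $c$ tokens. Let $N$ be the number of sibling pairs contained in $U$. Let $Y$ be the sum of $s_i-1$ over the tokens in $U$, where $i$ is the row of the token. For a set $A$ of $c$ rows, exactly $\prod_{i\in A}s_i$ choices of $U$ have one token in each row of $A$. Hence

$$
\binom Dc^{-1}w_k(\mathbf s)=E\big[e^{\theta Y}I(N=0)\big]\le Ee^{\theta Y}-EN+E\binom N2. \tag{6}
$$

The inequality holds because $e^{\theta Y}\ge1$ and $I(N\ge1)\ge N-\binom N2$. We bound the three terms in turn.

Each token lies in $U$ with probability $c/D$, so $EY=2hc/D$. By Lemma 3(i), $0\le\theta Y\le2KRc/D\le2KR$. Therefore

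$$
Ee^{\theta Y}\le1+\frac{2hc\,\theta}D+O\Big(\frac{c^2}{D^2}\Big).
$$

Each sibling pair lies in $U$ with probability $\binom c2/\binom D2$, so

$$
EN\ge h\,\frac{c(c-1)}{D^2}.
$$

Two distinct sibling pairs cover either three tokens or four. There are at most $R^2D$ choices of the first kind and at most $R^2D^2$ of the second. Any $j$ given tokens all lie in $U$ with probability at most $(c/D)^j$, so

$$
E\binom N2\le R^2D\Big(\frac cD\Big)^3+R^2D^2\Big(\frac cD\Big)^4\le\frac{2R^2c^4}{D^2}.
$$

The right-hand side of (6) is thus at most

$$
1+h\Big[\frac{2c\,\theta}D-\frac{c(c-1)}{D^2}\Big]+O\Big(\frac{c^4}{D^2}\Big).
$$

By (2), the square bracket equals $\theta_k-\theta_{k-1}+\theta c^2/D^2$. Since $h\theta\le RK$, the term $h\theta c^2/D^2$ is absorbed in the error. The lemma now follows from $1+t\le e^t$. □

PROOF OF THEOREM 1. A run that stops early has $L=0$, so consider one that reaches Step 3. Let $\mathbf S_k$ be the value of $\mathbf s$ after $k$ columns, and put

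$$
H_k=h(\mathbf S_k),\qquad \Pi_k=\prod_{i\in A_k}S_{k-1,i}.
$$

Since $\binom s2-\binom{s-1}2=s-1$, the weights of the rows chosen for column $k$ have product $\Pi_k\exp(\theta_k(H_{k-1}-H_k))$. By Lemma 4, column $k$ therefore multiplies $L$ by at most

$$
\frac1{\Pi_k}\binom{d_k}{c_k}\exp\Big(\theta_kH_k-\theta_{k-1}H_{k-1}+\lambda\frac{c_k^4}{d_k^2}\Big).
$$

Take the product over $k$. Row $i$ is chosen once at each of the values $s_i=r_i,r_i-1,\dots,1$, so $\prod_k\Pi_k=\mathbf r!$. The binomial coefficients multiply to $d!/\mathbf c!$. The differences $\theta_kH_k-\theta_{k-1}H_{k-1}$ sum to $-\theta_0H_0\le0$. With Lemma 3(ii), this gives

$$
L\le\varphi\exp(36\lambda K^4).
$$

If $d\ge16R^2K$, Lemma 2 yields $L\le\exp(RK+36\lambda K^4)\,\mu$. Only finitely many margins have $d<16R^2K$. Each has finitely many possible outputs, all equal to zero if $\mu=0$, so enlarging the constant covers these margins too.

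Statements (i) and (ii) now follow from (4), (5) and Lemma 1. □

We have not tried to optimize $C$, and the value obtained is far too large to account for the small variances seen in practice. Because the bound holds for every table, however, it extends to a natural refinement of the algorithm. Suppose that (3) is conditioned on the remaining margins being realizable, as in Harrison (2009). This can only increase the probability $q(T)$ of each table, so $1/q(T)\le C\mu$ still holds under (1).

PROOF OF LEMMA 3. (i) Put $y_k=\sum_{j\ge k}c_j^2$. The ratio $y_k/d_k$ is the average of $c_k,\dots,c_n$, each weighted by itself. Removing the largest term cannot increase such an average; this is also noted in Lemma 3(i) of Blanchet (2009). Hence $y_k/d_k\le y_1/d\le K$. Using $\theta_k\le1$ and $\theta_kd_{k+1}^2\le y_{k+1}$, we obtain

$$
\theta_kd_k^2\le2\theta_k\,(c_k^2+d_{k+1}^2)\le2\,(c_k^2+y_{k+1})=2y_k\le2Kd_k.
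$$

(ii) Call column $k$ *large* if $c_k>2K$. The large columns have total sum at most $\sum_jc_j^2/(2K)\le d/2$. They come first, so each has $d_k\ge d/2$. Together they contribute at most

$$
\frac4{d^2}\sum_jc_j^4\le\frac4{d^2}\Big(\sum_jc_j^2\Big)^2\le4K^2.
$$

The $d_k$'s are distinct positive integers, so the other columns contribute at most $(2K)^4\sum_{l\ge1}l^{-2}\le32K^4$. Since $K\ge1$, the total is at most $36K^4$. □
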